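\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tF}{\widetilde F}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\tr}{\operatorname{tr}}

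\title{\bf Instrument-Free Identification and Estimation of Heterogeneous Nonparametric Spatial Models on Irregular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a spatial model in which each unit responds to the average outcome of its neighbours through its own unknown reaction function. The reaction functions are independent and identically distributed contractions. They may be nonlinear and may differ in infinitely many dimensions. We show that outcomes alone, with no instruments or covariates, identify the distribution of the reaction at every value of the neighbourhood average. The result requires a smooth positive reaction density, a known row-normalised network in which every unit has at least two neighbours, and a rank condition on three vectors computed from the network and the model's spillover slopes. The rank condition excludes zero slopes and networks in which all positions are alike. On growing connected undirected graphs of bounded degree, it holds asymptotically at every nonzero slope after an arbitrarily small random perturbation of the link weights. For bounded-degree networks that satisfy the condition uniformly in their size, nonparametric maximum likelihood over a compact smoothness class consistently estimates the reaction distribution, and the average direct and indirect effects, from a single cross-section.
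\end{abstract}

\section{Introduction}

Regions, firms and households react to their neighbours, and they do not all react alike. One region may track growth next door closely and another hardly at all. One household may respond only when its peers approach a threshold. Since all units react at once, each unit's disturbance also returns to it through its neighbours. To measure spillovers one must therefore deal with heterogeneity and simultaneity together.

The spatial panel literature does so with long time series (Aquaro, Bailey and Pesaran, 2021; Chen, Shin and Zheng, 2022). The starting point of this paper is Chen, Cui, Sarafidis and Yamagata (2025), who treat the coefficients as independent draws from a common distribution and average unit-by-unit instrumental variables (IV) estimates. Their method needs linear reactions, a relevant covariate for every unit, and a number of periods $T\to\infty$. Bai and Chen (2026) allow fixed $T$, with a common spatial coefficient. Li and Lunde (2026) study one cross-section with heterogeneous linear coefficients, but their target is the mean outcome and they do not estimate the coefficients.

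In linear models with a common coefficient, restrictions on the covariances of the disturbances can replace instruments (Lee, 2004; Graham, 2008; Rose, 2017). The main results for richer simultaneous models rely on instruments. Hoshino (2022) allows a common nonlinear reaction, and Masten (2018) allows random linear ones. Chernozhukov and Hansen (2005) allow nonseparable equations under rank similarity, and Matzkin (2008) and Berry and Haile (2018) do so with one scalar error per equation. There is a reason for this reliance. Independence of the disturbances does not identify a general nonlinear system, because measure-preserving maps turn independent disturbances into other independent disturbances (Hyv\"arinen and Pajunen, 1999; Benkard and Berry, 2006). Table~\ref{tab:lit} compares the closest papers.

\begin{table}[htbp]
\centering\footnotesize
\caption{Comparison with the literature on simultaneous interactions}\label{tab:lit}
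\begin{tabular}{lcccl}
\hline
 & Nonlinear & Heterogeneous & Free of & \\
Paper & reactions & spillovers & instruments & Sampling\\
\hline
Lee (2004) & $\times$ & $\times$ & \checkmark & one cross-section\\
Graham (2008) & $\times$ & $\times$ & \checkmark & many groups\\
Bai and Chen (2026) & $\times$ & $\times$ & \checkmark & fixed $T$\\
Aquaro et al.\ (2021) & $\times$ & \checkmark & \checkmark & $T\to\infty$\\
Chen et al.\ (2025) & $\times$ & \checkmark & $\times$ & $N,T\to\infty$\\
Masten (2018) & $\times$ & \checkmark & $\times$ & many groups\\
Hoshino (2022) & \checkmark & $\times$ & $\times$ & one cross-section\\
Berry and Haile (2018) & \checkmark & scalar errors & $\times$ & many markets\\
\textbf{This paper} & \checkmark & \checkmark & \checkmark & one cross-section\\
\hline
\end{tabular}

\smallskip
\begin{minipage}{0.92\textwidth}
\textit{Notes:} Several of these papers allow dynamics, or dependence between the unobservables of different units. The present paper does not.
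\end{minipage}
\end{table}

This paper shows that, on an irregular network, the random-coefficient hypothesis can take the place of instruments, of linearity and of the time dimension. We let the whole reaction function be an independent draw from a common distribution over contractions. We assume that the reaction has a smooth positive density, and that the network is known and row-normalised with at least two neighbours per unit. There are three results.

First, the joint distribution of outcomes identifies the distribution of the reaction at every value of the spatial lag (Theorem~\ref{thm:id}). The only further requirement is that an explicit $N\times3$ matrix has full rank at the slopes that the model takes when all outcomes are equal. Identification is global, and involves no completeness or rank similarity condition.

Second, maximum likelihood over a compact, infinite-dimensional smoothness class is consistent from one cross-section, provided that degrees are bounded and the rank condition holds uniformly in $N$ (Theorem~\ref{thm:mle}). The implied average direct and indirect effects are consistent too.

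Third, the rank condition is typical. Take any growing sequence of connected undirected graphs with degrees between two and a fixed bound, and perturb the link weights at random, however slightly. Almost surely, the uniform rank condition then holds at every nonzero slope (Proposition~\ref{prop:net}).

The identifying variation comes from network position. All units draw their reactions from the same distribution, but they receive different amounts of feedback. Graham (2008) and Rose (2017) use variation of this kind to recover finitely many parameters from second moments. To recover a function of two variables we argue differently. By Rolle's theorem, two observationally equivalent models must agree to first order at one profile where all outcomes are equal. Irregularity of the network carries the agreement to all such profiles. Profiles in which a single unit deviates then carry it to the whole plane.

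We do not obtain convergence rates. We also do not cover lagged outcomes, or perfectly regular networks such as the equally weighted circle. Some restriction on the network is unavoidable, as Section~\ref{sec:ill} shows.

In what follows, $\one$ is a vector of ones and $\e_i$ is the $i$th coordinate vector. We write $\diag(\mathbf A)$ for the vector of diagonal entries of $\mathbf A$, and $\Diag(a_i)$ for the diagonal matrix with entries $a_i$. The Euclidean norm is $\|\cdot\|$, while $\|\cdot\|_\infty$ is the maximum norm of a vector or the row sum norm of a matrix. Subscripts $y$ and $s$ denote partial derivatives, and $\partial_i=\partial/\partial y_i$. The constant $C$ may change from line to line.

\section{Model and Estimation Approach}\label{sec:model}

The outcomes $\Y=(Y_1,\dots,Y_N)'$ solve
\begin{equation}\label{eq:model}
Y_i=R_i\Big(\sum_{j=1}^N w_{ij}Y_j\Big),\qquad i=1,\dots,N,
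\end{equation}
where $\W=(w_{ij})$ is a weighting matrix and $R_i:\R\to\R$ is an unobserved random function. The researcher observes only $\Y$ and $\W$. The linear random-coefficient model is the case $R_i(s)=\psi_is+u_i$.

The object of interest is the structural distribution function
\[
F(y,s)=\Pr\{R_i(s)\le y\}.
\]
It describes what a unit would do if its spatial lag were set to $s$. Because of feedback, it generally differs from the conditional distribution of $Y_i$ given the spatial lag. Define the \emph{spillover slope}
\[
\psi(y,s)=-F_s(y,s)/F_y(y,s).
\]
This is the slope of the quantile curve through $(y,s)$. Under regularity conditions it is the mean of $R_i'(s)$ among units with $R_i(s)=y$ (Hoderlein and Mammen, 2007). We call $\psi(c,c)$, $c\in\R$, the \emph{consensus slopes}.

For a profile $\y\in\R^N$, put $z_i(\y)=(y_i,(\W\y)_i)$ and $\bPsi(\y)=\Diag(\psi(z_i(\y)))$. Proposition~\ref{prop:lik} below shows that $\Y$ has density
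\begin{equation}\label{eq:lik}
f(\y;F)=\det\{\I-\bPsi(\y)\W\}\prod_{i=1}^N F_y(z_i(\y)).
\end{equation}
Our estimator $\widehat F$ is a measurable maximiser of $f(\Y;\cdot)$ over the class $\mathcal F$ of Assumption~\ref{as:F}.

To define spillover effects, let $\Y(\mathbf b)$ be the equilibrium when each $R_i$ is replaced by $R_i+b_i$, and let $\mathbf M$ be the Jacobian matrix of $\mathbf b\mapsto\E\Y(\mathbf b)$ at zero. Following LeSage and Pace (2009), the average direct effect is $N^{-1}\tr\mathbf M$, the average total effect is $N^{-1}\one'\mathbf M\one$, and the average indirect effect is their difference. We estimate them by replacing $\mathbf M$ with
\[
\widehat{\mathbf M}=\{\I-\widehat{\bPsi}(\Y)\W\}^{-1},
\]
where $\widehat{\bPsi}$ is computed from $\widehat F$.

\begin{remark}\normalfont
Covariates and factor loadings that are i.i.d.\ across units can be absorbed into $R_i$, however they are correlated with the unit's other characteristics. In one cross-section the common factors take a single value, so the analysis is conditional on them and they need not be estimated.
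\end{remark}

\section{Assumptions and Asymptotic Theory}

\subsection{Assumptions}

\begin{assumption}[reaction functions]\label{as:R}
$R_1,\dots,R_N$ are i.i.d., and there is a constant $\bar\psi<1$ such that, almost surely, $|R_i(s)-R_i(s')|\le\bar\psi|s-s'|$ for all $s,s'$.
\end{assumption}

\begin{assumption}[smoothness]\label{as:smooth}
$F$ is infinitely differentiable on $\R^2$, and $F_y>0$.
\end{assumption}

\begin{assumption}[weighting matrix]\label{as:W}
$\W$ is known, nonrandom and nonnegative, with zero diagonal. Each row sums to one and has at least two positive entries.
\end{assumption}

Assumption~\ref{as:R} gives $F(y+\bar\psi|s'-s|,s')\ge F(y,s)$, and hence $|\psi|\le\bar\psi$. We call a function on $\R^2$ \emph{admissible} if it is a distribution function in $y$ for each $s$, satisfies Assumption~\ref{as:smooth}, and has $|\psi|\le\bar\psi$. Every admissible $F$ comes from a model that satisfies Assumption~\ref{as:R}. Indeed, one may take $R_i(s)=q(V_i,s)$, where $q(\cdot,s)$ is the inverse of $F(\cdot,s)$ and the $V_i$ are independent and uniform on $(0,1)$.

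For a scalar $\phi\in(-1,1)$, define the $N\times1$ vectors
\[
\bfeta(\phi)=\diag\{(\I-\phi\W)^{-1}\},\qquad
\bgam(\phi)=\diag\{\W(\I-\phi\W)^{-1}\},
\]
so that $\bfeta=\one+\phi\bgam$, and the $N\times3$ matrix
\begin{equation}\label{eq:Xi}
\bXi(\phi)=\big(\bfeta(\phi),\ \ \bgam(\phi)+\W'\bfeta(\phi),\ \ \W'\bgam(\phi)\big).
\end{equation}
Let $\lambda_N(\phi)$ be the smallest eigenvalue of $N^{-1}\bXi(\phi)'\bXi(\phi)$.

\begin{assumption}[irregularity]\label{as:rank}
$\bXi(\psi(c,c))$ has rank three for every $c\in\R$.
\end{assumption}

The last two assumptions are used only for estimation. There $\W$ varies with $N$ and $F$ does not.

\begin{assumption}[large networks]\label{as:large}
(i) There are constants $d$ and $\theta<1$ such that each row and column of $\W$ has at most $d$ nonzero entries, and all $w_{ij}\le\theta$. (ii) For every $c\in\R$, $\liminf_{N\to\infty}\lambda_N(\psi(c,c))>0$.
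\end{assumption}

\begin{assumption}[parameter space]\label{as:F}
For given constants $\bar\psi,C_0,C_2,C_3,\dots$, the class $\mathcal F$ consists of all admissible $\tF$ such that $\int y^2\tF_y(y,0)\,dy\le C_0$ and every partial derivative of $\tF$ of order $k\ge2$ is at most $C_k\tF_y$ in absolute value. The true $F$ belongs to $\mathcal F$.
\end{assumption}

Assumption~\ref{as:R} carries the economic content. It extends the random-coefficient and stability conditions of Chen et al.\ (2025) from the slopes to the whole reaction, intercept included. It therefore excludes locally correlated shocks and selection into network positions. It does not restrict how a unit's rank changes with $s$. The derivative bounds in Assumption~\ref{as:F} allow logistic or Student tails but not Gaussian ones; the identification theorem allows all three.

Assumption~\ref{as:rank} asks that positions differ. The entry $\gamma_i$ measures how much of a shock to unit $i$ returns in its own spatial lag, and multiplication by $\W'$ adds up a quantity over the units that respond to $i$. The condition plays the role that linear independence of $\I$, $\W$ and $\W^2$ plays in Bramoull\'e, Djebbari and Fortin (2009). Since $\bgam(0)=\mathbf 0$, it requires nonzero consensus slopes. Away from the diagonal $y=s$, the slope may vanish or change sign.

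\subsection{Identification and Asymptotic Theory}

We first record the likelihood.

\begin{proposition}\label{prop:lik}
Under Assumptions \ref{as:R}--\ref{as:W}, the distribution of $\Y(\mathbf b)$ depends on the law of the reaction functions only through $F$, and $\Y$ has density \eqref{eq:lik}. If also $\E|R_i(0)|<\infty$, then $\mathbf M=\E\{\I-\bPsi(\Y)\W\}^{-1}$.
\end{proposition}

With scalar errors, \eqref{eq:lik} is the usual change of variables. In general it is a formula of Kac--Rice type (Aza\"is and Wschebor, 2009). Our proof replaces reactions by quantile curves, a device that Hausman and Newey (2016) use with exogenous regressors. The proposition shows that, without further restrictions, $F$ is the most that outcomes can reveal. The main theorem says that they reveal all of it.

\begin{theorem}\label{thm:id}
Suppose that Assumptions \ref{as:R}--\ref{as:rank} hold. If an admissible $\tF$ generates the same distribution of $\Y$ as $F$, then $\tF=F$ on $\R^2$. Consequently, the distribution of $\Y(\mathbf b)$ is identified for every $\mathbf b$, under $\W$ and under any other weighting matrix that satisfies Assumption \ref{as:W}.
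\end{theorem}

\begin{remark}\normalfont
The rank condition is imposed only on the true $F$. The competitor $\tF$ need not be close to $F$, and its slopes may have any sign.
\end{remark}

Theorem~\ref{thm:id} takes the joint distribution of $\Y$ as known. The next theorem uses only one draw from it.

\begin{theorem}\label{thm:mle}
Suppose that Assumptions \ref{as:R}--\ref{as:W}, \ref{as:large} and \ref{as:F} hold. As $N\to\infty$, $\widehat F$ and each of its partial derivatives converge in probability to their true values, uniformly on compact subsets of $\R^2$. Furthermore,
\[
N^{-1}\tr(\widehat{\mathbf M}-\mathbf M)\stackrel{p}{\longrightarrow}0,\qquad
N^{-1}\one'(\widehat{\mathbf M}-\mathbf M)\one\stackrel{p}{\longrightarrow}0.
\]
\end{theorem}

It remains to see which networks satisfy the rank conditions.

\begin{proposition}\label{prop:net}
(i) Let $\W$ satisfy Assumption \ref{as:W}. If $\one$, $\W'\one$ and $\W'\diag(\W^2)$ are linearly independent, then $\bXi(\phi)$ has rank three for all but finitely many $\phi\in(-1,1)$.

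(ii) For each $N$, take any connected undirected graph on $N$ units with degrees between $2$ and a fixed $d$. Fix $\delta>0$, give the edges independent weights that are uniform on $[1,1+\delta]$, and let $\W$ be the row-normalised weight matrix. Then Assumption \ref{as:large}(i) holds and, almost surely,
\[
\liminf_{N\to\infty}\ \min_{\phi\in\mathcal I}\lambda_N(\phi)>0
\quad\text{for every compact }\mathcal I\subset(-1,1)\setminus\{0\}.
\]
\end{proposition}

Combining part (ii) with Theorem~\ref{thm:mle} gives a result with no rank condition.

\begin{corollary}\label{cor}
Let the networks be as in Proposition \ref{prop:net}(ii), with weights that are observed and independent of the reaction functions. For almost every realisation of the weights, the conclusions of Theorem \ref{thm:mle} hold for every model that satisfies Assumptions \ref{as:R}, \ref{as:smooth} and \ref{as:F} and has $\psi(c,c)\ne0$ for all $c$.
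\end{corollary}

\begin{remark}\normalfont
The function $\lambda_N$ depends only on $\W$, so it can be inspected before any outcome is observed. Part (ii) describes how common irregular networks are. It concerns the true weights, and does not justify perturbing a correctly specified regular matrix. The rank of $\bXi$ is one for the equally weighted circle, and at most two for a union of equally weighted complete groups. Our theorems say nothing about those cases.
\end{remark}

\section{Illustration: Two Examples and a Counterexample}\label{sec:ill}

\subsection{Nonlinear Reactions}

Let $R_i(s)=r_i(s)+\varepsilon_i$, where $\varepsilon_i$ has logistic distribution function $\Lambda$ and is independent of the random function $r_i$. Suppose that the pairs $(r_i,\varepsilon_i)$ are i.i.d., that $0<r_i'\le\bar\psi$, that each higher derivative of $r_i$ has a nonrandom bound, and that $\E r_i(0)^2<\infty$. Units may thus have their own smooth thresholds and saturation points, in any number.

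Here $F(y,s)=\E\Lambda(y-r_i(s))$. Every derivative of $\Lambda$ is bounded by a multiple of $\Lambda'$, so Assumption~\ref{as:F} holds for suitable constants. Moreover,
\[
\psi(y,s)=\frac{\E\{r_i'(s)\Lambda'(y-r_i(s))\}}{\E\Lambda'(y-r_i(s))}>0 .
\]
Corollary~\ref{cor} therefore applies to every such model.

\subsection{Random Coefficients and Interactive Effects}

The static version of the model of Chen et al.\ (2025) can be written as
\[
y_{it}=\psi_i\sum_j w_{ij}y_{jt}+\mathbf x_{it}'\boldsymbol\beta_i+\boldsymbol\lambda_i'\mathbf f_t+\varepsilon_{it}.
\]
Fix $t$ and condition on the factors. Suppose that the unit-level variables are then i.i.d.\ across $i$, that $0<\psi_i\le\bar\psi$, that $\mathbf x_{it}'\boldsymbol\beta_i+\boldsymbol\lambda_i'\mathbf f_t$ has finite variance, and that $\varepsilon_{it}$ is logistic and independent of the rest. This is a special case of the previous example.

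The mean spatial coefficient is $\E\psi_i=\int y\{F_y(y,1)-F_y(y,0)\}\,dy$. This functional is continuous on $\mathcal F$ under locally uniform convergence, since second moments are uniformly bounded. On the networks of Corollary~\ref{cor}, it is therefore consistently estimable from one period, even if $\boldsymbol\beta_i=\mathbf 0$ and the number of factors is unknown.

\subsection{Pairs}

Let $N=2$ and $w_{12}=w_{21}=1$, so that Assumptions \ref{as:W} and \ref{as:rank} fail. The proof of Proposition~\ref{prop:lik} still applies. Take an admissible $F$ with $0<\psi<\bar\psi$. Let $\mathcal T=(\mathcal T_1,\mathcal T_2)$ rotate a small disc inside the unit square, away from the diagonal, through a small angle that depends smoothly on the radius and vanishes near the centre and the boundary. Let $\mathcal T$ act symmetrically on the mirror image of the disc, and as the identity elsewhere. Put
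\[
\tF(y,s)=\mathcal T_1\big(F(y,s),F(s,y)\big).
\]
This differs from $F$ only on a compact set, where it is $C^1$-close to $F$, so it is admissible. By symmetry, $(\tF(y,s),\tF(s,y))=\mathcal T(F(y,s),F(s,y))$. Since $\mathcal T$ preserves area, the two Jacobian determinants in \eqref{eq:lik} coincide. Hence infinitely many functions $\tF$ fit the same data. This is the obstruction of Hyv\"arinen and Pajunen (1999), and Theorem~\ref{thm:id} shows that an irregular network removes it.

\section{Concluding Remarks}

When units draw smooth, contractive reactions independently from a common distribution, differences in network position can identify that distribution at every value of the spatial lag. Under the rank condition of this paper, neither instruments nor linearity are needed, and under the additional conditions of Theorem~\ref{thm:mle} one cross-section gives consistent estimates. Convergence rates, regular networks, vanishing consensus slopes, and dynamics with permanent heterogeneity are not treated here.

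\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aquaro, M., Bailey, N., and Pesaran, M. H. (2021). Estimation and inference for spatial models with heterogeneous coefficients: An application to US house prices. \emph{Journal of Applied Econometrics}, 36, 18--44.

Aza\"is, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.

Bai, J. and Chen, J. C. (2026). Fixed-$T$ dynamic spatial panel model with common shocks. arXiv:2608.22499.

Benkard, C. L. and Berry, S. (2006). On the nonparametric identification of nonlinear simultaneous equations models: Comment on Brown (1983) and Roehrig (1988). \emph{Econometrica}, 74, 1429--1440.

Berry, S. T. and Haile, P. A. (2018). Identification of nonparametric simultaneous equations models with a residual index structure. \emph{Econometrica}, 86, 289--315.

Bramoull\'e, Y., Djebbari, H., and Fortin, B. (2009). Identification of peer effects through social networks. \emph{Journal of Econometrics}, 150, 41--55.

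Chen, J., Cui, G., Sarafidis, V., and Yamagata, T. (2025). IV estimation of heterogeneous spatial dynamic panel models with interactive effects. arXiv:2501.18467.

Chen, J., Shin, Y., and Zheng, C. (2022). Estimation and inference in heterogeneous spatial panels with a multifactor error structure. \emph{Journal of Econometrics}, 229, 55--79.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. \emph{Econometrica}, 73, 245--261.

Georgii, H.-O. (1988). \emph{Gibbs Measures and Phase Transitions}. De Gruyter.

Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. \emph{Econometrica}, 76, 643--660.

Haar, A. (1928). Sur l'unicit\'e des solutions des \'equations aux d\'eriv\'ees partielles. \emph{Comptes Rendus de l'Acad\'emie des Sciences}, 187, 23--25.

Hausman, J. A. and Newey, W. K. (2016). Individual heterogeneity and average welfare. \emph{Econometrica}, 84, 1225--1248.

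Hoderlein, S. and Mammen, E. (2007). Identification of marginal effects in nonseparable models without monotonicity. \emph{Econometrica}, 75, 1513--1518.

Hoshino, T. (2022). Sieve IV estimation of cross-sectional interaction models with nonparametric endogenous effect. \emph{Journal of Econometrics}, 229, 263--275.

Hyv\"arinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks}, 12, 429--439.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica}, 72, 1899--1925.

LeSage, J. P. and Pace, R. K. (2009). \emph{Introduction to Spatial Econometrics}. CRC Press.

Li, W. and Lunde, R. (2026). Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630.

Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. \emph{Review of Economic Studies}, 85, 1193--1250.

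Matzkin, R. L. (2008). Identification in nonparametric simultaneous equations models. \emph{Econometrica}, 76, 945--978.

McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

Rose, C. D. (2017). Identification of peer effects through social networks using variance restrictions. \emph{Econometrics Journal}, 20, S47--S60.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20, 595--601.
\par\endgroup

\appendix
\refstepcounter{section}
\section*{Appendix A: Proofs of the Main Theoretical Results}

We begin with bounds on the spatial multiplier.

\begin{lemma}\label{lem:H}
Let $\bPsi$ be diagonal with entries $\psi_j\in[-\bar\psi,\bar\psi]$, and let $\HH=(\I-\bPsi\W)^{-1}$. Then $\det\HH>0$, $\|\HH\|_\infty\le(1-\bar\psi)^{-1}$, and $\HH$ is Lipschitz in $\bPsi$ for $\|\cdot\|_\infty$ with constant $(1-\bar\psi)^{-2}$. Moreover,
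\[
H_{jj}\ge1/2,\qquad |(\W\HH)_{jj}|\le\bar\psi H_{jj}.
\]
In particular, $\kappa_j(\phi):=\eta_j(\phi)-\gamma_j(\phi)\ge(1-\bar\psi)/2$ for $|\phi|\le\bar\psi$.
\end{lemma}

\noindent\textbf{Proof.} The first claims follow from $\|\bPsi\W\|_\infty\le\bar\psi$ and the resolvent identity. The column $\mathbf h=\HH\e_j$ satisfies $h_k=\psi_k(\W\mathbf h)_k$ for $k\ne j$. Hence $\|\mathbf h\|_\infty=|h_j|$ and $|h_k|\le\bar\psi|h_j|$ for $k\neq j$. Since $w_{jj}=0$, it follows that $|(\W\mathbf h)_j|\le\bar\psi|h_j|$. Finally, $h_j=1+\psi_j(\W\mathbf h)_j$ gives $|h_j-1|\le|h_j|$, so $h_j\ge1/2$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:lik}.} The equilibrium exists and is unique by the contraction principle. Fix $\mathbf b$ and $i$, and condition on $R_j$, $j\ne i$. Let $\mathbf h(t)$ solve the equations of the units $j\ne i$ when $y_i$ is held at $t$. Then $\|\mathbf h(t)-\mathbf h(t')\|_\infty\le|t-t'|$, so $\sigma(t)=(\W\mathbf h(t))_i$ is $1$-Lipschitz.

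The function $t\mapsto t-R_i(\sigma(t))-b_i$ is therefore strictly increasing. Its zero is $Y_i(\mathbf b)$, and $\Y(\mathbf b)=\mathbf h(Y_i(\mathbf b))$. By independence,
\[
\Pr\{Y_i(\mathbf b)\le t\mid R_j,\ j\ne i\}=F(t-b_i,\sigma(t)).
\]
Thus the law of $\Y(\mathbf b)$ is unchanged when $R_i$ is replaced by $q(V_i,\cdot)$, with $V_i$ uniform and independent of everything else. The argument uses only that the reactions are independent contractions, so we may make this replacement for $i=1,\dots,N$ in turn. This proves the first claim.

After the replacements, $V_i=F(z_i(\Y))$. The map $\y\mapsto(F(z_i(\y)))_{i\le N}$ is a smooth bijection from $\R^N$ onto $(0,1)^N$, whose inverse is the equilibrium map. Its Jacobian matrix is
\begin{equation}\label{eq:J}
\mathbf J(\y;F)=\Diag(F_y(z_i))+\Diag(F_s(z_i))\W=\Diag(F_y(z_i))\{\I-\bPsi(\y)\W\},
\end{equation}
which has positive determinant. This gives \eqref{eq:lik}. Since $q_s(v,s)=\psi(q(v,s),s)$, the derivative of $\Y(\mathbf b)$ at zero is $\{\I-\bPsi(\Y)\W\}^{-1}$. As $\Y(\mathbf b)$ is uniformly Lipschitz in $\mathbf b$, dominated convergence gives the formula for $\mathbf M$. \hfill$\Box$

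\bigskip
The next proposition is the main step for both theorems. It is stated for a sequence of networks whose size need not grow.

\begin{proposition}\label{prop:core}
Let $F$ and $\tF$ be admissible. Let $\W_n$ be matrices of size $N=N_n$ that satisfy Assumption \ref{as:W}, with uniformly bounded column sums and entries at most $\theta<1$. Suppose that the associated eigenvalues satisfy $\liminf_n\lambda_N(\psi(c,c))>0$ for every $c$, where $\psi$ is the slope of $F$. Put $\Delta_n(\y)=\log f(\y;\tF)-\log f(\y;F)$. If, for every $c$ and $M$,
\begin{equation}\label{eq:hyp}
N^{-1}\Delta_n(c\one)\to0\qquad\text{and}\qquad
N^{-1}\sum_{i=1}^N\sup_{\|\y\|_\infty\le M}|\partial_i\Delta_n(\y)|\to0,
\end{equation}
then $\tF=F$.
\end{proposition}

\noindent\textbf{Proof.} Let $D=\tF-F$. We suppress $n$. Constants may depend on $F$, $\tF$ and a compact range for $c$ and $t$, but not on $n$ or on the unit. Write $p=F_y(c,c)$, and evaluate $\bfeta,\bgam,\kappa_j,\bXi$ at $\psi(c,c)$ unless stated otherwise. For $\mathbf v\in\R^N$, let $\langle\mathbf v\rangle=N^{-1}\sum_i|v_i|$. Rows of $\W$ sum to one, so $\langle\W'\mathbf v\rangle\le\langle\mathbf v\rangle$.

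\medskip
\noindent\emph{Step 0: Two lower bounds and an identity.} By Lemma~\ref{lem:H}, the rows of $\bXi(\phi)$ are bounded and Lipschitz in $\phi\in[-\bar\psi,\bar\psi]$, uniformly in $n$. So $\liminf_n\lambda_N(\psi(c,c))$ is continuous in $c$, and is bounded away from zero on compact sets. Since $N^{-1}\|\bXi\mathbf u\|^2\le C\|\mathbf u\|\langle\bXi\mathbf u\rangle$, we obtain
\begin{equation}\label{eq:low3}
\|\mathbf u\|\le C\liminf_n\langle\bXi\mathbf u\rangle,\qquad\mathbf u\in\R^3.
\end{equation}
If $\mathbf v=\alpha\bfeta+\beta\bgam$, then $\bXi(\alpha^2,\alpha\beta,\beta^2)'=\alpha\mathbf v+\beta\W'\mathbf v$. Hence \eqref{eq:low3} implies
\begin{equation}\label{eq:low2}
\|(\alpha,\beta)\|\le C\liminf_n\langle\alpha\bfeta+\beta\bgam\rangle,\qquad(\alpha,\beta)\in\R^2.
\end{equation}

The functions $F+\tau D$, $0\le\tau\le1$, are admissible, and $\mathbf J_\tau=\mathbf J(\y;F+\tau D)$ is affine in $\tau$. Integrating the derivative of $\log\det\mathbf J_\tau$ gives the exact identity
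\begin{equation}\label{eq:lin}
\Delta(\y)=\sum_{j=1}^N\big\{a_j(\y)D_y(z_j)+b_j(\y)D_s(z_j)\big\},
\end{equation}
where $a_j=\int_0^1(\mathbf J_\tau^{-1})_{jj}\,d\tau$ and $b_j=\int_0^1(\W\mathbf J_\tau^{-1})_{jj}\,d\tau$. By \eqref{eq:J} and Lemma~\ref{lem:H}, for $\|\y\|_\infty$ bounded,
\begin{equation}\label{eq:ab}
C^{-1}\le a_j\le C,\qquad|b_j|\le\bar\psi a_j,
\end{equation}
and $a_j,b_j$ are Lipschitz in $\y$ for $\|\cdot\|_\infty$, uniformly in $j$ and $n$.

\medskip
\noindent\emph{Step 1: $\nabla D$ vanishes at one point of the diagonal.} Let $m(c)=F(c,c)$, so that $m'(c)=p\{1-\psi(c,c)\}>0$. We have $m(c)\ge F((1-\bar\psi)c,0)$ for $c>0$, and the reverse inequality for $c<0$. So $m$ increases from $0$ to $1$, and so does $\widetilde m(c)=\tF(c,c)$. Their difference vanishes at $\pm\infty$. By Rolle's theorem, $\widetilde m'(c_0)=m'(c_0)$ for some $c_0$.

At $\y=c\one$ every $z_j$ equals $(c,c)$. Therefore
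\[
N^{-1}\log f(c\one;F)=\log m'(c)+L(\psi(c,c)),
\]
where $L(\phi)=N^{-1}\log\det(\I-\phi\W)-\log(1-\phi)$. By Lemma~\ref{lem:H},
\[
L'(\phi)=\frac1{1-\phi}-\frac1N\sum_j\gamma_j(\phi)=\frac{1}{N(1-\phi)}\sum_j\kappa_j(\phi)\ge\frac{1-\bar\psi}4 .
\]
The first condition in \eqref{eq:hyp} now forces $\widetilde\psi(c_0,c_0)=\psi(c_0,c_0)$. Together with $\widetilde m'(c_0)=m'(c_0)$, this gives $\nabla D(c_0,c_0)=\mathbf 0$.

\medskip
\noindent\emph{Step 2: $D$, $\nabla D$ and $\nabla^2D$ vanish on the whole diagonal.} Differentiating $\log\det\mathbf J(\y;F)$ at $\y=c\one$ gives
\[
p\,\partial_i\log f(c\one;F)=\eta_iF_{yy}+\gamma_iF_{ys}+\sum_jw_{ji}(\eta_jF_{ys}+\gamma_jF_{ss}),
\]
with the derivatives of $F$ taken at $(c,c)$. That is,
\[
\nabla\log f(c\one;F)=p^{-1}\bXi\,(F_{yy},F_{ys},F_{ss})'.
\]
The same formula holds for $\tF$, with $p$ and $\psi(c,c)$ changed by at most $C\|\nabla D(c,c)\|$. Hence every entry of
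\[
\nabla\Delta(c\one)-p^{-1}\bXi\,(D_{yy},D_{ys},D_{ss})'
\]
is bounded by $C\|\nabla D(c,c)\|$. By \eqref{eq:hyp} and \eqref{eq:low3},
\[
\|\nabla^2D(c,c)\|\le C\|\nabla D(c,c)\|
\]
on compact sets of $c$. Gronwall's inequality, applied to $c\mapsto\nabla D(c,c)$ in both directions from $c_0$, shows that $\nabla D$ vanishes on the diagonal. So does $\nabla^2D$, by the last display. Finally, $D(c,c)$ is constant, and hence zero.

It follows that $\Delta(c\one)=0$, $a_j(c\one)=\eta_j/p$ and $b_j(c\one)=\gamma_j/p$. From now on we use only the profiles $\y^i=c\one+t\e_i$. At $\y^i$,
\begin{equation}\label{eq:prof}
\begin{gathered}
z_i=(c+t,c),\qquad z_j=(c,c+w_{ji}t)\quad(j\ne i),\\
a_j=\eta_j/p+O(|t|),\qquad b_j=\gamma_j/p+O(|t|)\quad(\text{all }j).
\end{gathered}
\end{equation}
By \eqref{eq:hyp}, for each fixed $(c,t)$,
\begin{equation}\label{eq:small}
N^{-1}\sum_i|\Delta(\y^i)|\to0 .
\end{equation}

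\medskip
\noindent\emph{Step 3: All derivatives of $D$ vanish on the diagonal.} Put $\bar D(s,t)=D(s+t,s)$. Suppose that $\bar D$ and its first $k$ derivatives in $t$ vanish at $t=0$ for all $s$. By Step 2 this holds for $k=2$. With $g(s)=\partial_t^{k+1}\bar D(s,0)/k!$, Taylor's formula gives
\[
D_y(s+t,s)=g(s)t^k+O(|t|^{k+1}),\qquad D_s(s+t,s)=-g(s)t^k+O(|t|^{k+1}).
\]
Substitute these and \eqref{eq:prof} into \eqref{eq:lin}. Since column sums are bounded,
\[
\Delta(\y^i)=p^{-1}g(c)\,t^k\Big\{\kappa_i+\sum_j\kappa_j(-w_{ji})^k\Big\}+O(|t|^{k+1}).
\]
For $k\ge2$ we have $\sum_iw_{ji}^k\le\theta$. The average over $i$ of the term in braces is therefore
\[
\frac1N\sum_j\kappa_j\Big\{1+(-1)^k\sum_iw_{ji}^k\Big\}\ge\frac{(1-\bar\psi)(1-\theta)}2 .
\]
By \eqref{eq:small}, $|g(c)||t|^k\le C|t|^{k+1}$. Letting $t\to0$ gives $g(c)=0$, which completes the induction.

\medskip
\noindent\emph{Step 4: $D$ vanishes near the diagonal.} Let $K=\max\{\theta/(1-\theta),\,\bar\psi/(1-\bar\psi)\}$, fix $M>0$, and define
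\[
\mathcal K_\epsilon=\{(s+t,s):\ |s|+K|t|\le M,\ |t|\le\epsilon\}.
\]
If $z=(c+t,c)\in\mathcal K_\epsilon$, then the points $z_j$, $j\ne i$, in \eqref{eq:prof} lie in $\mathcal K_{\theta\epsilon}$, because
\[
|c+w_{ji}t|+Kw_{ji}|t|\le|c|+\theta(1+K)|t|\le|c|+K|t|.
\]
Let $B_k$ be the supremum of $\|\nabla D(s+t,s)\|/|t|^k$ over the points of $\mathcal K_\epsilon$ with $t\neq0$. It is finite for every $k$, by Step 3. For $z\in\mathcal K_\epsilon$, equations \eqref{eq:lin}--\eqref{eq:prof} give
\[
p^{-1}|\eta_iD_y(z)+\gamma_iD_s(z)|\le|\Delta(\y^i)|+C|t|\,\|\nabla D(z)\|+CB_k|t|^k\sum_jw_{ji}^k .
\]
Average over $i$, and use \eqref{eq:low2}, \eqref{eq:small} and $N^{-1}\sum_{i,j}w_{ji}^k\le\theta^{k-1}$. This yields
\[
\|\nabla D(z)\|\le C_*\epsilon\|\nabla D(z)\|+C_*\theta^{k-1}B_k|t|^k,
\]
where $C_*$ depends on $M$ but not on $k$ or $\epsilon$. Take $\epsilon=1/(2C_*)$. Then $B_k\le2C_*\theta^{k-1}B_k$, so $B_k=0$ for large $k$. Thus $\nabla D$ and $D$ vanish on $\mathcal K_\epsilon$.

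\medskip
\noindent\emph{Step 5: $D$ vanishes everywhere.} Suppose that $\nabla D=\mathbf 0$ on $\mathcal K_\epsilon$ for some $\epsilon>0$, and let $z=(c+t,c)\in\mathcal K_{\epsilon/\theta}$. At $\y^i$, only the term $j=i$ remains in \eqref{eq:lin}. By \eqref{eq:ab},
\[
|D_y(z)|-\bar\psi|D_s(z)|\le C|\Delta(\y^i)|.
\]
Averaging over $i$ and using \eqref{eq:small} gives $|D_y|\le\bar\psi|D_s|$ on $\mathcal K_{\epsilon/\theta}$. Since $\bar D_t=D_y$ and $\bar D_s=D_y+D_s$, it follows that
\begin{equation}\label{eq:haar}
|\bar D_t|\le K|\bar D_s|\qquad\text{whenever } |s|+K|t|\le M,\ |t|\le\epsilon/\theta .
\end{equation}

We finish with the uniqueness argument of Haar (1928). For $\rho>0$, maximise $\bar D(s,t)-\rho t$ over the part of this region where $t\ge0$. Suppose that the maximum is attained at a point with $t>0$. Both directions $(\pm K,-1)$ lead into the region from there, so $\pm K\bar D_s-\bar D_t+\rho\le0$. This contradicts \eqref{eq:haar}. The maximum is thus attained at $t=0$ and equals zero. Letting $\rho\to0$ gives $\bar D\le0$. The same argument applies to $-\bar D$ and to $t\le0$.

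Hence $D=0$ on $\mathcal K_{\epsilon/\theta}$. This set is the closure of its interior, so $\nabla D$ vanishes on it too. Iterating, and then letting $M\to\infty$, gives $D=0$ on $\R^2$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:id}.} The two densities are continuous and define the same distribution, so they are equal everywhere. Apply Proposition~\ref{prop:core} with $\W_n=\W$ for all $n$. Here $\theta=\max_{i,j}w_{ij}<1$ by Assumption~\ref{as:W}, the eigenvalue condition is Assumption~\ref{as:rank}, and $\Delta_n\equiv0$. The last claim of the theorem follows from Proposition~\ref{prop:lik}. \hfill$\Box$

\bigskip
Before proving Theorem~\ref{thm:mle} we collect some regularity facts. For $\tF\in\mathcal F$, write $\ell(\y;\tF)=\log f(\y;\tF)$ and $\HH(\y;\tF)=\{\I-\widetilde{\bPsi}(\y)\W\}^{-1}$. Let $\mathcal B(i,r)$ be the set of units within $r$ links of $i$, ignoring direction. Its size is bounded in terms of $d$ and $r$. Give $\mathcal F$ the metrisable topology of locally uniform convergence of all derivatives.

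\begin{lemma}\label{lem:reg}
Under Assumptions \ref{as:R}--\ref{as:W}, \ref{as:large}(i) and \ref{as:F}, $\mathcal F$ is compact and the following hold, with constants that do not depend on $N$, $i$ or $\tF\in\mathcal F$.

(a) $|\partial_i\ell|\le C$, and $\nabla^2\ell$ has spectral norm at most $C$. For each $\rho>0$ there are $r$ and $\epsilon>0$ such that $|\partial_i\ell(\y;\tF)-\partial_i\ell(\y^\circ;\tF)|\le\rho$ whenever $|y_j-y_j^\circ|\le\epsilon$ for all $j\in\mathcal B(i,r)$.

(b) Let $A_N(\tF)$ be any one of $N^{-1}\ell(\Y;\tF)$, $N^{-1}\tr\HH(\Y;\tF)$ and $N^{-1}\one'\HH(\Y;\tF)\one$. Then $\sup_{\mathcal F}|A_N-\E A_N|\stackrel{p}{\to}0$, and the functions $\E A_N$ are equicontinuous on $\mathcal F$.

(c) For all $M$, $r$ and $\epsilon>0$ there is $\pi>0$ such that, whenever $\|\y^\circ\|_\infty\le M$,
\[
\Pr\{|Y_j-y_j^\circ|\le\epsilon\text{ for all }j\in\mathcal B(i,r)\}\ge\pi .
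\]
\end{lemma}

\noindent\textbf{Proof.} By Assumption~\ref{as:F}, the first and second derivatives of $\log\tF_y$ and $\widetilde\psi$ are uniformly bounded. Since $\tF_y(\cdot,0)$ is a density with bounded second moment, it follows that $|\log\tF_y(z)|\le C(1+\|z\|)$. All derivatives of $\tF$ are then locally bounded, uniformly over $\mathcal F$. By the Arzel\`a--Ascoli theorem, every sequence in $\mathcal F$ has a convergent subsequence. The limit is a distribution function in $y$ by tightness, and it inherits the derivative and moment bounds. So $\mathcal F$ is compact.

(a) With $\mathbf G=\W\HH$,
\[
\partial_i\ell=\sum_j\big\{\partial_i\log\tF_y(z_j)-G_{jj}\,\partial_i\widetilde\psi(z_j)\big\},
\]
where at most $d+1$ terms are nonzero. This gives the first bound. Next, $\partial_kG_{jj}=\sum_lG_{jl}G_{lj}\,\partial_k\widetilde\psi(z_l)$, so $\sum_k|\partial_kG_{jj}|\le C$. The symmetric matrix $\nabla^2\ell$ thus has bounded absolute row sums, which gives the second bound. Finally, truncating the Neumann series for $G_{jj}$ at order $r$ changes $\partial_i\ell$ by at most $C\bar\psi^r$. What remains is a uniformly Lipschitz function of the coordinates in $\mathcal B(i,r+2)$. This proves the last claim.

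(b) Entrywise, $|\Y|\le(\I-\bar\psi\W)^{-1}(|R_j(0)|)_{j\le N}$, so $\E Y_j^2\le C$. Each $A_N$ is the average over $i$ of one of
\[
\log\tF_y(z_i)-\sum_{k\ge1}k^{-1}\{(\widetilde{\bPsi}\W)^k\}_{ii},\qquad
\sum_{k\ge0}\{(\widetilde{\bPsi}\W)^k\}_{ii},\qquad
\sum_{k\ge0}\{(\widetilde{\bPsi}\W)^k\one\}_i .
\]
Truncating these series at order $r$ costs at most $C\bar\psi^r$. Each truncated term is Lipschitz in the coordinates in $\mathcal B(i,r+1)$, uniformly in $\tF$, and depends on no others.

Now replace $\Y$ by the $k$th iterate of \eqref{eq:model} from zero, with each coordinate clipped to $[-M,M]$. Each coordinate changes by at most $C(\bar\psi^k+M^{-1})$ in expectation. Choosing $r$, and then $k$ and $M$, makes the expected supremum over $\mathcal F$ of the total change in $A_N$ arbitrarily small, uniformly in $N$. The new summands are bounded and equicontinuous in $\tF$. Each is independent of all but a bounded number of the others. Both claims follow, the first by Chebyshev's inequality on a finite net of $\mathcal F$.

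(c) Write $\mathcal B=\mathcal B(i,r)$. Let $\Y^\circ$ be the equilibrium when each unit $j\in\mathcal B$ is held at $y_j^\circ$, and put $\mathbf S^\circ=\W\Y^\circ$. This vector is independent of $(R_j)_{j\in\mathcal B}$, and its entries have second moments bounded in terms of $M$. So for some $M'$, with probability at least $1/2$, $|S_j^\circ|\le M'$ for all $j\in\mathcal B$. Given any such $\mathbf S^\circ$, the events
\[
|R_j(S_j^\circ)-y_j^\circ|\le(1-\bar\psi)\epsilon,\qquad j\in\mathcal B,
\]
are independent, and their probabilities are bounded below because $F_y$ is continuous and positive. When they all occur, the contraction property gives $\|\Y-\Y^\circ\|_\infty\le\epsilon$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:mle}.} We follow the scheme of Wald (1949). The passage from zero divergence per unit to equality of local scores is in the spirit of the variational principle for Gibbs fields (Georgii, 1988).

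Let $Q_N(\tF)=N^{-1}\E\{\ell(\Y;F)-\ell(\Y;\tF)\}\ge0$. Lemma~\ref{lem:reg}(b) gives $Q_N(\widehat F)\stackrel{p}{\to}0$. It therefore suffices to show that, outside any neighbourhood of $F$, $Q_N$ is eventually bounded away from zero. If this failed, compactness and equicontinuity would give a fixed $\tF\ne F$ in $\mathcal F$ with $Q_N(\tF)\to0$ along a subsequence. We verify \eqref{eq:hyp} along that subsequence, which contradicts Proposition~\ref{prop:core}.

Let $\Delta=\ell(\cdot;\tF)-\ell(\cdot;F)$. By Lemma~\ref{lem:reg}(a), the map $\mathcal T_\tau(\y)=\y+\tau\nabla\Delta(\y)$ is a diffeomorphism of $\R^N$ when $|\tau|$ is below a constant that does not depend on $N$. For $g=f(\cdot;F)$ or $g=f(\cdot;\tF)$, Jensen's inequality and a change of variables give
\[
\E\big\{\log g(\mathcal T_\tau(\Y))+\log\det\nabla\mathcal T_\tau(\Y)-\ell(\Y;F)\big\}\le0 .
\]
Expand to first order in $\tau$. By Lemma~\ref{lem:reg}(a), the remainder is at most $C\tau^2N$. Put $\mu=\E\{\nabla\Delta(\Y)'\nabla\ell(\Y;F)+\tr\nabla^2\Delta(\Y)\}$ and take $\tau>0$. Using the first choice of $g$ with $-\tau$ and the second with $\tau$, we obtain
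\[
-\tau\mu\le C\tau^2N,\qquad
-NQ_N(\tF)+\tau\mu+\tau\E\|\nabla\Delta(\Y)\|^2\le C\tau^2N .
\]
Adding these gives $N^{-1}\E\|\nabla\Delta(\Y)\|^2\le Q_N(\tF)/\tau+C\tau$. Since $\tau$ is arbitrarily small,
\begin{equation}\label{eq:fisher}
N^{-1}\sum_i\E\{\partial_i\Delta(\Y)\}^2\to0 .
\end{equation}

Fix $M$ and $\rho>0$. Suppose that $|\partial_i\Delta(\y^\circ)|>3\rho$ for some $\y^\circ$ with $\|\y^\circ\|_\infty\le M$. By parts (a) and (c) of Lemma~\ref{lem:reg}, $\E\{\partial_i\Delta(\Y)\}^2\ge\pi\rho^2$, where $\pi>0$ does not depend on $i$ or $N$. By \eqref{eq:fisher}, the fraction of such units tends to zero. As $|\partial_i\Delta|\le C$ and $\rho$ is arbitrary, the second condition in \eqref{eq:hyp} follows.

For the first condition, take $M\ge|c|$ and compare $c\one$ with $\Y$ by way of $\Y$ clipped to $[-M,M]^N$. Since $\E\Delta(\Y)=-NQ_N(\tF)$,
\[
N^{-1}|\Delta(c\one)|\le Q_N(\tF)+\frac CM+\frac{2M}N\sum_i\sup_{\|\y\|_\infty\le M}|\partial_i\Delta(\y)| .
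\]
Let $N\to\infty$ and then $M\to\infty$. This proves \eqref{eq:hyp}, and hence $\widehat F\stackrel{p}{\to}F$ in $\mathcal F$.

Finally, $\widehat{\mathbf M}=\HH(\Y;\widehat F)$, and $\mathbf M=\E\HH(\Y;F)$ by Proposition~\ref{prop:lik}. The claims about the effects follow from the consistency of $\widehat F$ and Lemma~\ref{lem:reg}(b). \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:net}.} (i) We have $\bfeta(0)=\one$ and $\bgam(\phi)=\phi\diag(\W^2)+O(\phi^2)$. As $\phi\to0$, the rational function $\phi^{-2}\det\{\bXi(\phi)'\bXi(\phi)\}$ therefore tends to the Gram determinant of the three stated vectors, which is positive. So it has finitely many zeros.

(ii) Assumption~\ref{as:large}(i) holds with $\theta=(1+\delta)/(2+\delta)$. By countability, it suffices to treat one compact set $\mathcal I$. Let $\boldsymbol\xi_i(\phi)'$ be row $i$ of $\bXi(\phi)$. Truncating the series
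\[
\eta_j=\sum_{k\ge0}\phi^k(\W^k)_{jj},\qquad\gamma_j=\sum_{k\ge0}\phi^k(\W^{k+1})_{jj}
\]
approximates $\boldsymbol\xi_i$, uniformly over graphs, weights and $\phi\in\mathcal I$, by a function of the weights near $i$.

After truncation, changing one of the $O(N)$ weights changes $N^{-1}\bXi'\bXi$ by $O(1/N)$. By the bounded differences inequality (McDiarmid, 1989), any fixed deviation from the mean has probability exponentially small in $N$. The Borel--Cantelli lemma and equicontinuity in $\phi$ show that $N^{-1}(\bXi'\bXi-\E\bXi'\bXi)\to\mathbf 0$ almost surely, uniformly on $\mathcal I$. It remains to prove that
\[
\liminf_{N\to\infty}\ \min_i\ \min_{\phi\in\mathcal I,\ \|\mathbf u\|=1}\E\{\mathbf u'\boldsymbol\xi_i(\phi)\}^2>0 .
\]

Suppose not. Along a subsequence, the minimising $\phi$ and $\mathbf u$ converge, and the graphs rooted at the minimising units converge ball by ball. The limit is an infinite connected graph with root $o$ and degrees between $2$ and $d$. On it, $\mathbf u'\boldsymbol\xi_o(\phi)=0$ almost surely. By continuity, this holds for all weights in $[1,1+\delta]$.

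Fix all but finitely many weights at one. The operator $(\I-\phi\W)^{-1}$ on bounded sequences is real-analytic in the remaining positive weights. Hence $\mathbf u'\boldsymbol\xi_o(\phi)=0$ for all their positive values, and also for every limit of the resulting matrices $\W$.

We use the following limits. Label finitely many edges, including all edges at $o$, with distinct positive numbers. Give an edge with label $k$ the weight $x^k$, and let $x\to\infty$. Each unit that touches a labelled edge then puts all its weight on one neighbour, the one across its highest label; we say that it \emph{points} to that neighbour. Labels do not decrease along a chain of pointers. So such a unit $v$ lies on a cycle only if its target points back. In that case $\gamma_v=\phi/(1-\phi^2)$. Otherwise $\gamma_v=0$ and $\eta_v=1$.

Choose a path $o,j,l$ with $l$ at distance two from $o$. Consider three labellings.
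\begin{enumerate}
\item Label $oj$ with $3$, $jl$ with $4$, and the other edges at $o$ with numbers in $(0,1)$. Then $o$ points to $j$, $j$ points to $l$, and the other $n_1\ge1$ neighbours of $o$ point to $o$. Thus $\boldsymbol\xi_o=(1,n_1,0)'$.
\item In addition, pick a neighbour $j'\ne j$ of $o$, and give the label $2$ to an edge at $j'$ that does not lead to $o$. Such an edge exists because degrees are at least two. Now $j'$ no longer points to $o$, and $\boldsymbol\xi_o=(1,n_2,0)'$ with $n_2<n_1$.
\item Label only the edges at $o$, with $oj$ highest. Then $o$ and $j$ point to each other, and the third entry of $\boldsymbol\xi_o$ is $\phi/(1-\phi^2)\ne0$.
\end{enumerate}
These three vectors are linearly independent, so $\mathbf u=\mathbf 0$. This contradicts $\|\mathbf u\|=1$. \hfill$\Box$

\end{document}
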